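# The Limits of the Baker-Paradigm: Communication and Sub-problem Size for Weighted Planar Graphs, Euclidean TSP and Bounded Tree-width

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-Baker approximates independent sets of unit balls by giving a neural network sub-problems whose size is polynomial in the accuracy parameters. We study whether other approximation schemes can be decomposed in this way.

For maximum weight independent set (MWIS) on planar graphs, with weights of $\mathrm{poly}(1/\varepsilon)$ bits, we determine how many bits a $(1+\varepsilon)$-approximation must send across a cut of $\mathrm{poly}(1/\varepsilon)$ edges. The answer is $2^{\tilde\Theta(1/\sqrt\varepsilon)}$. The lower bound is unconditional and allows any number of rounds. It also holds for Euclidean TSP in the plane, with the points split by a line. For MWIS on graphs of tree-width $k$, a fixed accuracy already requires $2^{k^{\Omega(1)}}$ bits.

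Moreover, unless CNF-SAT has a polynomial Turing kernel, none of these three problems reduces in polynomial time to NP queries of length polynomial in $1/\varepsilon$, $k$ and $\log n$. On the positive side, we reduce planar MWIS to sub-problems with $2^{O(1/\sqrt\varepsilon)}$ vertices, in time $2^{O(1/\sqrt\varepsilon)}n^{O(1)}$.

## 1 Introduction

One way to use a neural network on a large optimization problem is to let an algorithm decompose the input and let the network solve the pieces. McCarty, Zhao, Sidiropoulos and Wang [1] gave this approach a guarantee. Their framework, NN-Baker, is a bi-criteria approximation scheme for unit-ball graphs. In fixed dimension, each input to the network is an image with $\mathrm{poly}(1/\varepsilon,1/\delta)$ pixels, where $\varepsilon$ and $\delta$ are the two accuracy parameters. They close by proposing to extend the idea to other algorithmic paradigms, in particular to bounded tree-width.

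The natural candidates are Baker's scheme for weighted planar graphs [2], Arora's scheme for Euclidean TSP [3], and dynamic programming on tree decompositions. All three pass exponentially large tables between parts of the input. Since only an approximation is wanted, one may hope to replace each table by a short learned representation, or to find a decomposition into small independent calls.

There is evidence for this hope. Unweighted independent set on graphs of tree-width $k$ reduces to sub-problems with $O(k^2/\varepsilon)$ vertices [4]. On planar networks, both unweighted independent set and weighted matching can be approximated in $\mathrm{poly}(1/\varepsilon,\log n)$ rounds of short messages [5].

**Our work.** We show that the hope fails in the worst case for all three candidates. Throughout, $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in their argument.

- For planar MWIS and Euclidean TSP, $2^{\tilde\Omega(1/\sqrt\varepsilon)}$ bits must pass between two halves of the input, however the halves interact (Theorem 3.3). The same bound holds for depth times width of finite-precision networks that pass messages along the graph or a quadtree (Corollary 3.4).
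- For planar MWIS the exponent $1/\sqrt\varepsilon$ is the right one, although Baker's tables have size $2^{\Theta(1/\varepsilon)}$. The matching protocol comes from a new decomposition that shifts a grid on the scales of the weights (Theorems 2.1 and 2.2).
- For MWIS on tree-width $k$, $2^{k^{\Omega(1)}}$ bits are needed at an absolute constant accuracy (Theorem 4.1).
- Under a standard conjecture on Turing kernels [6], no polynomial-time decomposition into polynomial-size NP queries exists for any of the three problems (Theorem 4.2).

The lower bounds rest on one idea. Consider a binary tree of gadgets in which each child is half as large as its parent. Every level then carries the same cost. A solution chooses a value at each node, and the objective averages over the node's children. So the solution acts as the prover of an interactive proof, and the branching acts as the verifier's coins. A sum-check protocol lets the large gadgets look up any single bit of a huge table stored in the tiny ones.

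### 1.1 More on related work

Conditional lower bounds on the *running time* of approximation schemes are known for planar graphs [7], Euclidean TSP [8] and unit balls [9]. They do not limit sub-problem size, as NN-Baker itself shows.

Loukas [10] derived depth–width bounds for graph neural networks from distributed lower bounds. Bachrach et al. [11] used codes to prove such bounds for approximate independent set in general graphs. Kratsch and Kunz [12] conditionally ruled out approximate Turing kernels for domination problems.

We use several known tools:

- The sum-check protocol is due to Lund et al. [13]. We use it as in interactive proofs of proximity [14].
- Arnon, Chiesa and Yogev [15] used verifiers that read few rounds to prove hardness for stochastic problems. Section 4 needs such a verifier with very short messages, and builds it by interpolation in the style of folding schemes [16].
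- Our decomposition combines Djidjev's separators [17] with Frederickson's divisions [18].
- The TSP gadgets draw on Papadimitriou's reduction [19], on control zones [20], and on the relation between planar tours and spanning trees [21].

## 2 A Baker-paradigm for weighted planar graphs

### 2.1 Preliminaries

Vertex weights $w(v)$ are positive integers with total $W$. Planar graphs satisfy $\mathsf{OPT}\ge W/4$. In running times, $n$ denotes the input length.

**Split instances.** Two parties each hold one half of the input. For MWIS, each knows its vertices, their weights and their incident edges. Edges between the halves are *crossing edges*. For TSP, each knows the points on one side of a vertical line.

The parties have unlimited computation, shared randomness and any number of rounds. They *$(1+\varepsilon)$-approximate* the instance if, with probability at least $2/3$, they estimate $\mathsf{OPT}$ within a factor $1+\varepsilon$. Parties who hold their own parts of a near-optimal solution get such an estimate by exchanging one number each. So our lower bounds also apply to finding solutions.

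**Divisions.** Consider a graph with costs $c(v)\in(0,1]$ and a set $B$ of *boundary* vertices of cost 1. The *mass* of a subgraph is $\sum c(v)^2$ over its vertices.

A *division* deletes some vertices of cost less than 1 and covers the remaining vertices and edges by induced subgraphs, called *pieces*. Each piece $P$ has a boundary $\partial P$ of cost-1 vertices. This boundary includes every vertex of $P$ that lies in $B$ or in another piece. Lemma A.1 in the Supplement divides a planar graph cheaply into pieces with mass at most $\tau^2$ and $O(\tau)$ boundary vertices.

### 2.2 Shifting the weight scales

**Algorithm Baker-MWIS.** The input is a weighted planar graph $G$ and $\varepsilon\in(0,1]$. Round the weights down to multiples of $\varepsilon W/(16|V(G)|)$, discard vertices of weight zero, and rescale. Then $W\le 16|V(G)|/\varepsilon$. Let $\tau=\Theta(1/\sqrt\varepsilon)$ be a sufficiently large integer.

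**Step 1: The shifted scales.** For $\sigma\in\{0,\dots,\tau-1\}$, define
$$\theta_i=W2^{\sigma-i\tau},\qquad c_i(v)=\min\{w(v)/\theta_i,1\},\qquad m_i=\sum_{v\in V(G)}c_i(v)^2 .$$
Here $i$ runs from 0 to the first index with $\theta_i\le1$. Choose $\sigma$ to minimize $\sum_i\theta_im_i$.

**Step 2: Nested divisions.** Level 0 has the single piece $G$, with empty boundary. To form level $i+1$, divide each level-$i$ piece by Lemma A.1, using the costs $c_{i+1}$.

**Step 3: Solving the pieces.** Work upwards from the last level. For each piece $P$ and each independent $S\subseteq\partial P$, find a heaviest independent set of undeleted vertices of $P-\partial P$ with no neighbor in $S$. Call its weight $f_P(S)$. Each such set is obtained from the children of $P$ by one call to an exact MWIS solver.

The solver in Step 3 is the component that a network would replace. All proofs are in the Supplement.

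**Theorem 2.1.** *Baker-MWIS is a $(1+\varepsilon)$-approximation for planar MWIS. It calls the solver only on graphs, not necessarily planar, with $2^{O(1/\sqrt\varepsilon)}$ vertices. Apart from these calls, it runs in time $2^{O(1/\sqrt\varepsilon)}n^{O(1)}$.*

**Theorem 2.2.** *A split planar MWIS instance with $k$ crossing edges can be $(1+\varepsilon)$-approximated with a single message of $(k+1)\,2^{O(1/\sqrt\varepsilon)}\log(2W)$ bits.*

## 3 Lower bounds in the plane

### 3.1 Placing an interactive proof on a tree

A *tree test* with parameters $(D,s,g)$, where $g\ge s$, is a complete binary tree of depth $D\ge1$. Each node $u$ has a circuit $C_u$ with at most $g$ gates, which reads two $s$-bit strings. Shorter strings are padded with zeros.

A *labeling* consists of an input $z_*$ and a string $z_u$ at every node. The node $u$ *fails* if $C_u(z_{\mathrm{parent}(u)},z_u)=0$, where $z_*$ serves as the parent label of the root. The test *recognizes* a set $A$ if both of the following hold.

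- Every $z_*\in A$ extends to a labeling in which no node fails.
- In every labeling with $z_*\notin A$, at least half of the root-to-leaf paths contain a failing node.

**Lemma 3.1.** *Every $A\subseteq\{0,1\}^h$ is recognized by a tree test with $s,g=\Theta(h)$ and $D=h\lceil\log_2 2h\rceil$.*

### 3.2 Instantiation for MWIS and TSP

We draw two tests back to back, halving the scale at each level. The next lemma shows that the resulting gap is polynomial in the parameters, although the instance has exponential size.

**Lemma 3.2.** *Given tree tests for $A$ and $B$ with parameters $(D,s,g)$, one can construct in time $\mathrm{poly}(2^D,g)$ a split planar MWIS instance and a split TSP instance, each with a threshold $V$. For some $K=\tilde O(g)$, each instance satisfies the following.*

1. *It has $O(2^DK^2)$ vertices or points, and its numbers have $O(D+\log K)$ bits. The graph has maximum degree at most 4 and $2K$ crossing edges.*
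2. *Each half depends on only one test. The threshold $V$ is a sum of two numbers, one determined by each half.*
3. *If $A\cap B\ne\emptyset$, then $\mathsf{OPT}$ is at least as good as $V$. Otherwise it is worse than $V$ by a factor $1+\Omega(s/(DK^2))$.*

**Theorem 3.3.** *For every sufficiently small $\varepsilon$, a $(1+\varepsilon)$-approximation requires $2^{\tilde\Omega(1/\sqrt\varepsilon)}$ bits of communication for each of the following split problems:*

*(a) MWIS on planar graphs of maximum degree at most 4, with $\tilde O(1/\sqrt\varepsilon)$ crossing edges;*

*(b) Euclidean TSP in the plane.*

*In the hard instances, $\log n$ and the bit length of all weights and coordinates are $\tilde O(1/\sqrt\varepsilon)$.*

By Theorem 2.2, part (a) is tight up to polylogarithmic factors in the exponent.

**Message-passing networks.** Consider a network with $R$ layers in which at most $\omega$ bits pass along each connection per layer. Its units may use identifiers, random features and arbitrary update functions.

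For MWIS, the units and connections are the vertices and edges. For TSP, the units are the non-empty cells of a quadtree, refined until each leaf holds one point. The root may be any enclosing axis-parallel square whose side is within a constant factor of the diameter. A cell is connected to its parent and to adjacent cells of equal size, and each leaf reads its point.

**Corollary 3.4.** *If such a network $(1+\varepsilon)$-approximates each instance of Theorem 3.3(a), or each instance of Theorem 3.3(b), with probability at least $2/3$, then $R\omega\ge2^{\tilde\Omega(1/\sqrt\varepsilon)}$. The same bound holds for the product of passes and space of a streaming algorithm.*

In particular, the round bound of [5] cannot be extended to weighted independent set, even on planar networks of bounded degree.

## 4 Bounded tree-width and arbitrary decompositions

In a tree test, a dishonest labeling may cheat on only one level, so the gap shrinks with the depth. The Supplement gives a protocol in which it must be inconsistent on a constant fraction of the *pairs* of levels. This gives a constant gap.

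**Theorem 4.1.** *There are constants $\varepsilon_0,c>0$ such that, for all large $k$, a $(1+\varepsilon_0)$-approximation of split MWIS requires $2^{k^c}$ bits of communication. This holds for graphs with tree-width at most $k$, at most $k$ crossing edges, and weights of at most $k$ bits.*

Communication bounds do not restrict an algorithm that inspects the whole input before choosing its sub-problems. For such algorithms we need an assumption.

A *polynomial Turing kernel* for CNF-SAT decides formulas on $t$ variables in polynomial time, using SAT queries of length $\mathrm{poly}(t)$. The number of clauses may be exponential in $t$. This problem is MK[2]-complete, and the conjecture of Hermelin et al. [6] implies that it has no such kernel.

**Theorem 4.2.** *Suppose CNF-SAT has no polynomial Turing kernel. Then no deterministic algorithm with an NP oracle and running time $\mathrm{poly}(n,1/\varepsilon)$ achieves any of the following:*

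*(a) a $(1+\varepsilon)$-approximation of planar MWIS for all $\varepsilon$, with queries of length $\mathrm{poly}(1/\varepsilon,\log n)$;*

*(b) the same for Euclidean TSP in the plane;*

*(c) a $(1+\varepsilon_0)$-approximation of MWIS, given a tree decomposition of width $k$, with queries of length $\mathrm{poly}(k,\log n)$.*

The queries may be adaptive, and they can simulate an exact solver for small instances of any NP optimization problem. For randomized algorithms, the same proof gives a randomized Turing kernel.

## 5 Concluding remarks

Unit balls have a single scale, and a shifted grid separates them into small independent problems. Weights and tour lengths have many scales, and the interaction between scales can simulate an interactive proof. An approximation scheme therefore need not come with polynomial-size sub-problems.

Our results concern worst-case inputs. The unconditional bounds do not cover architectures with all-to-all connections. We prove a matching upper bound only for the communication needed by planar MWIS. It remains open whether $1/\sqrt\varepsilon$ is also the right exponent for TSP, and whether Theorem 4.1 holds with $2^{\Omega(k)}$.

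# Supplement

## A Missing proofs

### A.1 Dividing a planar graph with costs

We use the following separator theorem [17]. There is a constant $a\ge1$ such that every planar graph with nonnegative vertex costs $c$ and a nonnegative vertex measure has a vertex partition $(X,S,Y)$ with these properties:

- no edge joins $X$ to $Y$;
- each of $X$ and $Y$ has at most $2/3$ of the measure;
- $c(S)\le a\sqrt{\sum_vc(v)^2}$.

The partition can be found in polynomial time.

**Lemma A.1.** *There is a constant $C$ such that the following holds for $\tau\ge C$. A planar graph with mass $m$ and boundary $B$ has a division, computable in polynomial time, whose pieces have mass at most $\tau^2$ and at most $C\tau$ boundary vertices. The deleted cost plus $\sum_P|\partial P|$ is at most $C(m/\tau+|B|)$. There are at most $1+C(m/\tau+|B|)$ pieces.*

*Proof.* To *split* a piece, take a partition $(X,S,Y)$ and delete the vertices of $S$ with cost less than 1. Add the other vertices of $S$ to both $X$ and $Y$, as boundary vertices. Assume $\tau\ge20a$.

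First split every piece of mass $\mu>\tau^2$, with mass as the measure. Here $a\sqrt\mu\le\mu/20$, and the mass of $S$ is at most $c(S)$. So the new masses satisfy
$$\mu/4\le\mu_1,\mu_2\le3\mu/4,\qquad|\mu_1+\mu_2-\mu|\le a\sqrt\mu .$$
It follows that $\sqrt{\mu_1}+\sqrt{\mu_2}\ge1.3\sqrt\mu$.

We claim that a piece of mass $\mu\ge\tau^2/4$ incurs total separator cost at most $10a\mu/\tau-5a\sqrt\mu$. This quantity is nonnegative, which settles the case $\mu\le\tau^2$. For larger $\mu$, induction gives a cost of at most
$$a\sqrt\mu+10a(\mu+a\sqrt\mu)/\tau-6.5a\sqrt\mu\;\le\;10a\mu/\tau-5a\sqrt\mu .$$
So this phase costs at most $10am/\tau$. It leaves total mass at most $1.5m$, at most $1+6m/\tau^2$ pieces, and total boundary size $b\le|B|+20am/\tau$.

Next split every piece with $\beta>12a\tau$ boundary vertices, with the number of boundary vertices as the measure. Each split costs at most $a\tau$. The new boundary sizes satisfy $\beta/3\le\beta_1,\beta_2\le3\beta/4$ and $\beta_1+\beta_2\le\beta+2a\tau$.

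Hence the sum of $\beta-2a\tau$ over the pieces never increases, and each piece created in this phase contributes at least $2a\tau$ to it. A piece that starts with $\beta$ boundary vertices is therefore split at most $\beta/(2a\tau)$ times. In total, this phase makes at most $b/(2a\tau)$ splits, costs at most $b/2$, and adds at most $b$ to the boundary. ∎

### A.2 Proof of Theorem 2.1

If $\theta$ ranges over a geometric progression of ratio 2, then for every $w>0$,
$$\sum_\theta\frac{\min\{w,\theta\}^2}{\theta}\le4w. \tag{1}$$
Indeed, the terms with $\theta\le w$ sum to at most $2w$, and so do the others. Summing (1) over the vertices shows that Step 1 achieves $\sum_i\theta_im_i\le4W/\tau$.

Let $b_i$ be the cost deleted in forming level $i$ plus the total boundary size at that level, so $b_0=0$. Boundary vertices keep cost 1 at later levels, so they are never deleted. The level-$i$ pieces have total $c_{i+1}$-mass at most $m_{i+1}+b_i$. Lemma A.1 therefore gives $b_{i+1}\le C(m_{i+1}/\tau+2b_i)$, and
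$$\sum_i\theta_ib_i\le\frac{4CW}{\tau^2}+2C\,2^{-\tau}\sum_i\theta_ib_i .$$
For a suitable $\tau=\Theta(1/\sqrt\varepsilon)$, this yields
$$\sum_i\theta_ib_i\le 8CW/\tau^2\le\varepsilon W/16. \tag{2}$$
A vertex deleted at level $i$ has weight $\theta_ic_i(v)$, so (2) bounds the deleted weight. Rounding and deletion together lose at most $\varepsilon\,\mathsf{OPT}/2$. It remains to solve the undeleted graph exactly.

At the last level all costs are 1. Each piece there has at most $\tau^2$ vertices and goes directly to the solver.

Any other piece $P$, at level $i$, has $c_{i+1}$-mass at most $4^\tau\tau^2$, because $c_{i+1}\le2^\tau c_i$. So it has $2^{O(\tau)}$ children. Assign each child-boundary vertex outside $\partial P$ to one child containing it. To compute $f_P(S)$, build the following graph.

- Its vertices are the pairs $(Q,S_Q)$, where $Q$ is a child and $S_Q\subseteq\partial Q$ is independent and agrees with $S$ on $Q\cap\partial P$.
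- Two pairs are adjacent if they have the same child or disagree on a shared vertex.
- The weight of $(Q,S_Q)$ is $W+1+f_Q(S_Q)$, plus the weight of the vertices of $S_Q$ assigned to $Q$.

The pairs $(Q,S\cap Q)$ are independent, so the term $W+1$ forces an optimum to use every child. Every undeleted edge of $P$ lies in a child, so this optimum gives $f_P(S)$ and a set attaining it. The graph has $2^{O(\tau)}$ vertices.

Finally, (2) and $\theta_i\ge2^{-\tau}$ give $b_i\le2^\tau W$. By Lemma A.1, there are $2^{O(\tau)}n^{O(1)}$ pieces in all. ∎

### A.3 Proof of Theorem 2.2

Let the sender's half have weight $W'$, and let $B$ be its endpoints of crossing edges. Consider the values $\theta=2^{-j}W'/(\tau^2(k+1))$ for $0\le j<\tau$. By (1), one of them satisfies $\theta m\le4W'/\tau$, where $m=\sum_v\min\{w(v)/\theta,1\}^2$ over this half.

Apply Lemma A.1 with the costs $\min\{w(v)/\theta,1\}$, raised to 1 on $B$. The deleted weight is at most $C\theta(m/\tau+2k)=O(W'/\tau^2)$. Since $m\le W'/\theta$, there are $(k+1)2^{O(\tau)}$ pieces.

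For each piece $P$, the sender transmits $\partial P$, the weights on $\partial P$, and the table $f_P$ on the independent subsets of $\partial P$. The receiver can then compute the exact optimum of the undeleted graph. Take $\tau=\Theta(1/\sqrt\varepsilon)$. ∎

### A.4 Proof of Lemma 3.1

Let $\beta=\lceil\log_22h\rceil$. Let $F$ be the multilinear polynomial over $\mathbb F_{2^\beta}$ that agrees with the indicator of $A$ on $\{0,1\}^h$. The path to a node at depth $j\beta$ spells field elements $r_1,\dots,r_j$.

A label is a pair $(x,\pi)$, where $x\in\{0,1\}^h$ and $\pi$ is a univariate polynomial of degree at most 1. Every node checks that its $x$ equals its parent's. The remaining checks are as follows.

- The root checks $x=z_*$ and $\pi(x_1)=1$.
- A node at depth $j\beta$, with $0<j<h$, checks $\pi(x_{j+1})=\pi_{\rm parent}(r_j)$.
- A leaf checks $\pi_{\rm parent}(r_h)=F(r_1,\dots,r_h)$.
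- Every other node checks $\pi=\pi_{\rm parent}$.

The $r_j$ and the value of $F$ are constants of the circuit, so $O(h+\beta^2)=O(h)$ gates suffice.

Call $F(r_1,\dots,r_j,\,\cdot\,,x_{j+2},\dots,x_h)$ the *true* polynomial at depth $j\beta$. If $z_*\in A$, the true polynomials pass all checks.

Suppose $z_*\notin A$, and consider a path with no failing node. The polynomial at the root is not true. If the polynomial at depth $j\beta$ differs from the true one at the point $r_{j+1}$, then $j<h-1$ and the polynomial at depth $(j+1)\beta$ is not true either. So at some step, an untrue polynomial agrees with the true one at $r_{j+1}$. Both polynomials are fixed before $r_{j+1}$ is chosen. On a random path this event has probability at most $h2^{-\beta}\le1/2$. ∎

### A.5 Encoded checks

We use short assignment testers [22, 23], in the following form. For every $\delta>0$ there are $\kappa>0$ and a polynomial-time algorithm that converts a circuit of size $g$ into a 3-CNF of size $\tilde O(g)$, on the circuit's inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If no accepted input is within relative distance $\delta$ of $y$, then every extension of $y$ violates at least a $\kappa$ fraction of the clauses.

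Fix a systematic code $E:\{0,1\}^s\to\{0,1\}^{\hat s}$ with $\hat s=O(s)$, distance $\Omega(s)$ and linear-size encoding circuits [24]. A *word* is a string of $\hat s$ bits. It *decodes* to the message of a nearest codeword, with ties broken in a fixed way.

**Lemma A.2.** *A circuit with $g\ge s$ gates on three $s$-bit strings can be converted in polynomial time into a 3-CNF of size $\tilde O(g)$, on three words and auxiliary variables. The encoding of every accepted triple extends to a satisfying assignment. In addition, either one of the following can be ensured.*

*(i) If the words decode to a rejected triple, an $\Omega(1)$ fraction of the clauses is violated.*

*(ii) Every variable occurs $O(1)$ times, and if the words decode to a rejected triple, $\Omega(s)$ clauses are violated.*

*Proof.* Apply the tester to the circuit "the three words are codewords and their messages are accepted", which has size $O(g)$. Words that decode to a rejected triple are at least half the code distance from every accepted input. Choose $\delta$ so that $3\hat s\delta$ is less than a quarter of the code distance. This gives (i).

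For (ii), repeat the formula until it has at least $s$ clauses, and use expander replacement [25]. That is, give each variable one copy per occurrence and one designated copy. Impose equalities between the copies along a bounded-degree graph of edge expansion at least 1. The designated copies form the new words.

Suppose an assignment violates $\nu$ of the new clauses. Its majority assignment violates at most $\nu$ old clauses and differs from the designated copies in at most $\nu$ places. If the new words decode to a rejected triple, then either $\nu$ is at least a quarter of the code distance, or the tester's guarantee applies to the majority assignment. In both cases $\nu=\Omega(s)$. ∎

### A.6 Proof of Lemma 3.2

We pass from tests to tiles, from tiles to a graph, and from the graph to points.

**From tests to tiles.** For each node $u$, let $\psi_u$ be the formula of Lemma A.2(ii) for the condition "$C_u(z,z')=1$ and $z'=z''$". Its first word is the *input* and the other two are the *outputs*. Choose an even $K=\tilde O(g)$, depending only on $s$ and $g$, that is at least $8\hat s$ and exceeds the numbers of variables and clauses of every such formula.

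Give the root of one test the square *block* $[0,K]^2$. The two children of a node get blocks of half its side, stacked against the right side of its block. Lay out the other test as a mirror image in the line $x=0$.

Cut each block into $K\times K$ *tiles*, so tiles at depth $j$ have side $2^{-j}$. The sides of all tiles sum to
$$L=2(D+1)K^2 .$$
A segment shared by two tiles is a *port* and carries one bit. Each tile has at most five ports and imposes a relation on their bits. The *cost* of an assignment to the ports is the sum of the sides of the violated tiles.

In the block of $u$, give each variable of $\psi_u$ a row and each clause a column. A row's tiles require its bit to be passed on unchanged. A column's tiles pass down the OR of the clause's literals seen so far, and the last tile requires the result to be 1.

Put the input on rows $4\hat s+2i$ and the outputs on rows $2\hat s+i$ and $K/2+2\hat s+i$, for $1\le i\le\hat s$. These rows are distinct. The input of each child faces an output of its parent, and the inputs of the two roots face each other. These facing ports carry the bits of their rows. All other ports between blocks are ignored by the relations.

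If $A\cap B\neq\emptyset$, encoding two labelings with a common input and no failures gives an assignment of cost 0.

Now suppose $A\cap B=\emptyset$, and fix any assignment. Read each word variable from its facing port, if it has one. Read every other variable from any port inside its row. A clause can be false only if its column, or the row of one of its variables, contains a violated tile. Each variable occurs $O(1)$ times. Hence a block whose words decode to a rejected triple has $\Omega(s)$ violated tiles. Call such a block *bad*.

Label each node by its decoded first output, and let $z_*$ be the decoded common input of the roots. A path with no bad block has no failing node. Since $z_*$ lies outside $A$ or outside $B$, half of the paths of one test meet a bad block. Thus $\sum_{u\text{ bad}}2^{-\mathrm{depth}(u)}\ge1/2$, and
$$\text{every assignment has cost }\Omega(s). \tag{3}$$

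**From tiles to a planar graph.** The *type* of a tile is the position of its ports, up to scaling, together with its relation. There are finitely many types, and we fix one gadget for each.

Inside the tile, draw a connected circuit of NAND and NOT gates that reads all ports and evaluates the relation. Replace its crossings by planar crossovers [26]. Write each gate as its usual clauses and add a unit clause for the output. At each port, identify the variables of the two tiles by two 2-clauses, placed in the left or lower tile. Replace each variable with more than three occurrences by a small cycle of copies joined by implications. The result is a formula with a connected plane incidence graph and at most three occurrences per variable.

Replace each variable by two adjacent literal vertices. Replace each clause by a clique on its occurrences, and join each occurrence to the opposite literal vertex. Call these pairs and cliques *groups*. Among at most three occurrences, those of equal sign are cyclically consecutive. So the resulting graph $\Gamma$ is plane. It is connected, has maximum degree at most 4, and has exactly two edges across each port. By construction, it has two properties.

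- **(P1)** If some assignment has cost 0, then some independent set meets every group.
- **(P2)** Let $\mathcal S$ be a set of tiles. If an independent set meets every group in these tiles, then some assignment violates no tile of $\mathcal S$.

For (P2), the chosen literals satisfy the relation of each tile in $\mathcal S$, and they agree across every port shared by two such tiles.

Weight each vertex by the side of its tile. Let $V=O(L)$ be the sum of these weights with one vertex counted per group. If $A\cap B\ne\emptyset$, then $\mathsf{OPT}=V$ by (P1). Otherwise, by (P2) and (3), the tiles in which an independent set misses a group have total side $\Omega(s)$. So $\mathsf{OPT}\le V-\Omega(s)$. Scaling by $2^D$ makes the weights integers and proves the lemma for MWIS.

**From the graph to points.** We build a plane bipartite graph on *switches* and *islands*.

- Each vertex of $\Gamma$ is a switch.
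- Each group has a *group island*, adjacent to its members. It is drawn inside the group's triangle, or beside its edge or single vertex.
- Each edge $uv$ is replaced by two parallel *edge islands*, each adjacent to $u$ and $v$.
- Around each vertex of $\Gamma$, every two consecutive edge islands that are not separated by the group island are joined by a switch of degree two. We call it a *link*.

Since $\Gamma$ is connected, the links connect all edge islands.

Draw a switch of degree $d$ as a tiny regular $2d$-gon, and call its alternate sides *gates*. Draw the islands as disjoint polygonal disks, each meeting each of its switches in one gate. The rest of an island's boundary consists of *arcs*, and one arc starts at every corner of a switch.

Make the arcs leave the corners radially and bend at angles of at least $90^\circ$. The four arcs through a port cross it perpendicularly, at the points dividing it into five equal parts. One drawing per tile type suffices.

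At every switch corner, center a disk whose radius is half the side of that switch. Cover each arc by a chain of consecutively tangent disks. To do so, center a disk of a tiny radius $\eta$ at each bend. Then fill each remaining straight stretch within the tile with equal disks of radius at most $\eta$.

At a port, the last disk touches the tile boundary at the crossing point, so it is tangent to its counterpart in the next tile. For sufficiently small switches and $\eta$, the disks have disjoint interiors. Their only tangencies are those along arcs and along the sides of switches.

The TSP instance consists of the centers of these disks. Let $\rho_p$ be the radius at $p$, and let $V=2\sum_p\rho_p=O(L)$. A tour has length
$$V+\sum_{pq\text{ in the tour}}\big(\|p-q\|-\rho_p-\rho_q\big). \tag{4}$$
A term in this sum is zero if the two disks are tangent. Otherwise it is at least $\gamma$ times the side of either endpoint's tile, for an absolute constant $\gamma>0$. For equal or touching tiles, this holds because there are finitely many configurations up to scaling. Any other two tiles are at distance at least half the larger side.

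*Completeness.* Suppose an independent set meets every group, and turn its switches *on*. Each island is adjacent to at most one of them, and each group island to exactly one. Together with the islands, they form a forest in which every component contains an edge island. Turn on links until this forest becomes a tree.

The islands and the switches that are on are then disks glued along gates in a tree pattern, so their union is a disk. Its boundary consists of all arcs, the gates of the switches that are off, and the other sides of the switches that are on. This boundary is a tour using only tangencies, so it has length $V$.

*Soundness.* Fix a tour. Call a tile *clean* if every tour edge at one of its points is a tangency. In a clean tile, each disk of a chain has only two tangencies, so the tour follows all arcs. Each corner then uses exactly one side of its switch. Hence each switch uses either all its gates (it is *off*) or all its other sides (it is *on*). Let $J$ be the set of vertices of $\Gamma$ in clean tiles whose switches are on.

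If $J$ missed a group in a clean tile, the boundary of its group island would be a proper subcycle of the tour. This is impossible.

Suppose instead that $J$ contains adjacent vertices $u$ and $v$. The region enclosed by $u$, $v$ and their two edge islands lies in clean tiles, and it contains only two links. Take the part of this region from $u$ to the first link that is on, or to $v$ if neither link is on. Its boundary is again a proper subcycle of the tour.

So (P2) applies to the clean tiles. If $A\cap B=\emptyset$, then by (3) the other tiles have total side $\Omega(s)$. Each tour edge has its endpoints in at most two tiles, so (4) is at least $V+\Omega(s)$.

The finitely many drawings can be chosen with algebraic coordinates. Rounding to $O(D+\log K)$ bits changes all tour lengths by an arbitrarily small fraction of the gap. Adjusting $V$ by this allowance completes the proof. ∎

### A.7 Proofs of Theorem 3.3 and Corollary 3.4

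Deciding whether two sets $A,B\subseteq\{0,1\}^h$ intersect requires $\Omega(2^h)$ bits of randomized communication, with any number of rounds [27].

By Lemmas 3.1 and 3.2, the parties can build their halves of an instance without communicating. Its relative gap is
$$\Omega\big(s/(DK^2)\big)=1/\tilde O(h^2).$$
For a suitable $h=\tilde\Theta(1/\sqrt\varepsilon)$, the gap exceeds $3\varepsilon$. The parties compute $V$ using $O(h\log h)$ bits. A $(1+\varepsilon)$-approximation then decides whether $A$ and $B$ intersect. This proves the theorem.

For the corollary, the parties simulate a network on the graph using $O(KR\omega)$ bits.

For TSP, the points lie in $[-2K,2K]\times[0,K]$ and are $\Omega(2^{-D})$ apart. So the quadtree has $O(D+\log K)$ levels. Call a non-empty cell *central* if its distance to the line $x=0$ is at most its side. A central cell of side at most $K/4$ contains a point of a root block, and each level has only $O(1)$ larger cells. Thus each level has $O(K^2)$ central cells.

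The parties exchange their point counts in the central cells, and the points of the central leaves. Each party then simulates the cells whose centers lie on its side. Every connection between the two sides joins central cells, so the simulation uses $\mathrm{poly}(h)\cdot R\omega$ bits.

Finally, a streaming algorithm is simulated by passing its memory across twice per pass. ∎

### A.8 A protocol for CNF formulas

Let $\Phi$ have $t\ge2$ variables and $m\ge1$ distinct non-tautological clauses, so $m\le3^t$. Put
$$h=\max\{1,\lceil\log_tm\rceil\},\qquad H=4h,\qquad\Delta=(H+1)t^2 .$$
Repeat clauses until there are $t^h\le tm$ of them. Let $q$ be the least power of two with $q\ge2H\Delta$, and let $p$ be the least prime greater than $\max\{q,t^h\}$.

**Tables.** For $x\in\{0,1\}^t$ and $y\in\mathbb F_p^{2t}$, define
$$g_x(y)=\prod_{i=1}^t\big(1-y_ix_i-y_{t+i}(1-x_i)\big).$$
If $y$ is the indicator vector of the literals of a clause, then $g_x(y)$ is 1 when $x$ violates the clause and 0 otherwise.

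An *$\ell$-table* is a map $T:\{0,\dots,t-1\}^\ell\to\mathbb F_p^{2t}$. Its *value* is $\mathrm{val}_x(T)=\sum_\alpha g_x(T(\alpha))$. The clauses form an $h$-table $T_\Phi$. Since $p>t^h$, its value is 0 exactly when $x$ satisfies $\Phi$.

Take the complete $q$-ary tree of depth $H$, with the children of each node indexed by $0,\dots,q-1$. It has $t^{O(h)}=\mathrm{poly}(tm)$ nodes. Each node $u$ holds an $\ell$-table $T_{u,\ell}$ for every $0\le\ell\le h$. We set $T_{u,h}=T_\Phi$ at all nodes. At the root, all other tables are zero.

Let $u_0,\dots,u_j=u$ be the path to $u$, with child indices $r_1,\dots,r_j$, and let $\ell\ge1$. Interpolate entrywise an $(\ell-1)$-table $I_{u,\ell}(r)$, of degree less than $(j+1)t$ in $r$, such that
$$I_{u,\ell}(it+e)=T_{u_i,\ell}(e,\cdot)\qquad(0\le i\le j,\ 0\le e<t).$$
Child $r$ of $u$ receives $I_{u,\ell}(r)$ as its $(\ell-1)$-table. The *true polynomial* at $(u,\ell)$ is $r\mapsto\mathrm{val}_x(I_{u,\ell}(r))$, which has degree at most $\Delta$. The tables do not depend on $x$ and can be computed in polynomial time.

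The interpolation uses all ancestors of $u$. This prevents a false claim from being forgotten.

**Transcripts.** A *transcript* at $u$ consists of a string $x\in\{0,1\}^t$ and polynomials $\pi_{i,\ell}$ of degree at most $\Delta$, for $0\le i\le j$ and $1\le\ell\le h$. It *claims* the following value for $T_{u_i,\ell}$:
$$c_{i,\ell}=\begin{cases}0&\ell=h,\\ t^\ell&\ell<h,\ i=0,\\ \pi_{i-1,\ell+1}(r_i)&\ell<h,\ i\ge1.\end{cases}$$
It is *valid* if all its claims $c_{i,0}$ are correct and
$$\sum_{e=0}^{t-1}\pi_{i',\ell}(it+e)=c_{i,\ell}\qquad(0\le i\le i'\le j,\ 1\le\ell\le h). \tag{5}$$
A transcript at a descendant *extends* it if it contains the same $x$ and the same $\pi_{i,\ell}$ for $i\le j$.

Transcripts have $\mathrm{poly}(t)$ bits. A 0-table is a single vector, so validity has a circuit of size $\mathrm{poly}(t)$, with the $r_i$ and the 0-tables as constants. If $x$ satisfies $\Phi$, the true polynomials give valid transcripts at all nodes, each extending those of its ancestors.

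**Lemma A.3.** *Assign a transcript to every node. At least half of the root-to-leaf paths have the following property. Every sequence of valid transcripts on the path, each extending the previous one and with $x$ violating $\Phi$, has at most $h$ members.*

*Proof.* Consider a valid transcript at a node of depth $j<H$ whose $x$ violates $\Phi$. Define its *rank* as the least $\ell$ for which some claim $c_{i,\ell}$ is incorrect, and use the same definition at the leaves. The rank lies in $\{1,\dots,h\}$.

If the rank is $\ell$, then (5) with $i'=j$ shows that $\pi_{j,\ell}$ is not the true polynomial. Call a child *exceptional* if the two polynomials agree at its index. There are at most $\Delta$ such children. Any extension through another child makes an incorrect claim $c_{j+1,\ell-1}$, so it is invalid or has smaller rank.

A random path enters an exceptional child with probability at most $H\Delta/q\le1/2$. On every other path, the ranks in the sequence strictly decrease. ∎

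### A.9 Proof of Theorem 4.1

Introduce a word for every node of the tree in A.8 and one *global* word, using a common message length $s=\mathrm{poly}(t)$. For every node $v$ and proper ancestor $u$, apply Lemma A.2(i) to the following check:

> the transcripts at $u$ and $v$ are valid, the second extends the first, and their $x$ is the global message.

Weight this check by the probability of obtaining $(u,v)$ from a random path and two distinct random depths. Spread the weight evenly over its clauses.

Suppose the global word does not decode to a satisfying assignment. The transcripts that pass the check together with a fixed $v$ are all initial parts of the transcript at $v$, so they extend one another. On the paths given by Lemma A.3, each $v$ therefore passes with fewer than $h$ ancestors. Out of $H(H+1)/2$ pairs, fewer than $hH$ pass, which is less than half. So failing checks have total weight at least $1/4$, and violated clauses have weight $\Omega(1)$.

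Apply this construction to two formulas $\Phi_A$ and $\Phi_B$ on $t$ variables. Add a check of weight 1 that their global messages are equal. The resulting weighted 3-CNF has total weight 3. It is satisfiable if $\Phi_A$ and $\Phi_B$ have a common satisfying assignment. Otherwise every assignment violates weight $\Omega(1)$.

Form literal pairs and clause cliques as in A.6, with no requirement of planarity. A clause vertex gets the weight of its clause. Both literal vertices of a variable $y$ get weight $w_y$, the total weight of the occurrences of $y$.

If an independent set contains neither literal of $y$, we can drop all occurrences of $y$ and add a literal without loss. Hence $\mathsf{OPT}$ equals $\sum_yw_y\le9$ plus the maximum satisfiable weight. The two cases therefore differ by an absolute constant factor, which determines $\varepsilon_0$. The graph has $2^{O(t)}$ vertices, so rounding the weights to integers of $O(t)$ bits preserves a constant gap.

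For a tree decomposition, give each node a bag with the literal vertices of the global words and of all words on its root path. Attach a bag for each check, adding the other vertices of that check. The width is $\mathrm{poly}(t)$. Only the equality check creates crossing edges, and it creates $\mathrm{poly}(t)$ of them.

Finally, let the parties hold $A,B\subseteq\{0,1\}^t\setminus\{0^t\}$. Let $\Phi_A$ have one clause excluding each string outside $A$, and define $\Phi_B$ likewise. The threshold can be exchanged in $O(t)$ bits. By [27], a $(1+\varepsilon_0)$-approximation then needs $\Omega(2^t)$ bits. Choose $t=k^{\Omega(1)}$ so that the width, the number of crossing edges and the bit length are at most $k$. ∎

### A.10 Proof of Theorem 4.2

Let $\Phi$ be a formula on $t$ variables. Replace each $q$-way branching in A.8 by $\log_2q$ binary levels, whose intermediate nodes copy their parent's label. Let the root check that its transcript is valid and has $x=z_*$. Let every other original node check that its transcript is valid and extends its parent's label.

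A path with no failing node carries $H+1>h$ valid transcripts that extend one another. By Lemma A.3, this tree test recognizes the satisfying assignments of $\Phi$. It has $s,g=\mathrm{poly}(t)$ and $D=O(\log(tm))=O(t)$.

Apply Lemma 3.2 to two copies of this test. In polynomial time we obtain instances of planar MWIS and TSP for which an approximation with $\varepsilon=1/\mathrm{poly}(t)$ decides whether $\Phi$ is satisfiable. For part (c), use the construction of A.9 with $\Phi_A=\Phi_B=\Phi$. It also takes polynomial time and has width $k=\mathrm{poly}(t)$.

In all three cases $\log n=O(t)$. The assumed algorithm would therefore decide $\Phi$ in polynomial time with NP queries of length $\mathrm{poly}(t)$. Each such query reduces to a SAT instance of length $\mathrm{poly}(t)$. This is a polynomial Turing kernel for CNF-SAT. ∎
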